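\documentclass[12pt,leqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,latexsym,theorem}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vare}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\halpha}{\widehat{\alpha}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tI}{\widetilde{I}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tX}{\widetilde{X}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\distr}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\distre}{\stackrel{\mathcal L}{=}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
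\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large All limit laws of the maximum likelihood estimator}\\[2mm]
{\bfseries\Large for linear time inhomogeneous diffusions}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\halpha_t$ be the maximum likelihood estimator of $\alpha$ in the SDE
$\dd X_t=\alpha b(t)X_t\,\dd t+\sigma(t)\,\dd B_t$, $t\in[0,T)$, where
$T\in(0,\infty]$, and suppose that the Fisher information $I(t)$ tends to infinity.
Barczy and Pap gave sufficient conditions for $\sqrt{I(t)}(\halpha_t-\alpha)$ to have
a Dickey--Fuller, a Cauchy or a normal limit, and left open whether there are other
limits. We give a necessary and sufficient condition for convergence in distribution,
in terms of regular variation, and we determine all the limits. They are the normal
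law, the Cauchy law, and a two-parameter family containing the Dickey--Fuller laws.
In particular, each of the three sufficient conditions is replaced by an exact
criterion.

We then treat the drift $\alpha b(t)(x+r(x))$. The growth condition
$r(x)=O(1+|x|^\gamma)$, $\gamma<1$, of Barczy and Pap is relaxed to
$r(x)=o(|x|/\ln|x|)$. This order is sharp: a perturbation $r(x)\sim kx/\ln|x|$ with
small $k\ne0$ moves the limit to another member of the family.
\end{abstract}

\section{Introduction}

The maximum likelihood estimator (MLE) of the drift parameter of an
Ornstein--Uhlenbeck process has three classical types of behavior. It is
asymptotically normal in the ergodic case, it is asymptotically Cauchy in the explosive
case, and in the critical case its rescaled error has the Dickey--Fuller distribution;
see, e.g., Kutoyants \cite{Kut} and Dietz and Kutoyants \cite{DieKut}. This paper
determines what becomes of this trichotomy when the coefficients depend on time.

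For $T\in(0,\infty]$, consider the stochastic differential equation (SDE)
\begin{equation}\label{SDE}
 \dd X_t=\alpha b(t)X_t\,\dd t+\sigma(t)\,\dd B_t,\qquad t\in[0,T),\qquad X_0=0 .
\end{equation}
Here $B$ is a standard Wiener process, $b$ and $\sigma$ are known, and $\alpha\in\RR$
is to be estimated from $(X_s)_{s\in[0,t]}$. Write $\halpha_t$ for the MLE and $I(t)$
for the Fisher information, assume that $I(t)\to\infty$ as $t\uparrow T$, and put
\[
 R_t:=\sqrt{I(t)}\,(\halpha_t-\alpha),\qquad
 A(t):=\int_0^t b(s)\,\dd s,\qquad
 V(t):=\int_0^t\sigma(s)^2\ee^{-2\alpha A(s)}\,\dd s .
\]

For $T=\infty$ and $\sigma\equiv1$, sufficient conditions for a normal and for a
Cauchy limit of $R_t$ are due to Luschgy \cite[Section 4.2]{Lus1}. Barczy and Pap
\cite[Theorems 2.8 and 2.11]{BP1} extended them to general $T$ and $\sigma$; their
condition for the Cauchy limit is that $V$ be bounded. Their main result on
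\eqref{SDE}, \cite[Theorem 2.5]{BP1}, which generalizes an example of Luschgy
\cite[Example 8.1]{Lus2}, is the implication
\begin{equation}\label{BP}
 \lim_{t\uparrow T}\frac{b(t)}{V'(t)}=c_0\in\RR\setminus\{0\}
 \quad\Longrightarrow\quad
 R_t\distr\frac{\sign(c_0)}{\sqrt2}\,\frac{\int_0^1W_u\,\dd W_u}{\int_0^1W_u^2\,\dd u},
\end{equation}
where $W$ is a standard Wiener process. In the introduction of \cite{BP1} they leave
open whether further limit laws are possible. The later results known to us concern
special coefficients. For instance, Barczy and Pap \cite{BP2} obtained explicit Laplace
transforms when $(b/\sigma^2)'$ is proportional to $b^2/\sigma^2$, and met the same
three types of limit. Es-Sebaiy and Moustaaid \cite{EsM} found the rate of the normal
approximation for the $\alpha$-Wiener bridge. We know of no earlier necessary condition
for the convergence of $R_t$.

In Section \ref{linear} we solve the problem under the standing assumptions of
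\cite{BP1}. By Theorem \ref{main}, $R_t$ converges in distribution if and only if $V$
is a regularly varying function of $I$, with some index $\nu\in[0,\infty]$, and, when
$0<\nu<\infty$, the ratio $A/\sqrt I$ has a limit $2\theta\sqrt\nu$ with
$|\theta|\leq1$. The limit law is Cauchy for $\nu=0$ and normal for $\nu=\infty$. In
between there is a different law for each pair $(\nu,\theta)$, and the laws in
\eqref{BP} correspond to $(1/2,\pm1)$.

The main work lies in necessity. The hypothesis concerns only the ratio of the score to
the observed information, and not their joint law. We recover the coefficients from the
two tails of the limit. One tail is used to show that $\ln V$ is asymptotically
Lipschitz in $\ln I$. The two tails together then give a pair of integral equations,
and a maximum principle shows that only power functions solve them.

Several ingredients come from earlier work. Weighted Dickey--Fuller functionals occur
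in unit root testing with nonstationary volatility (see Boswijk and Zu \cite{BosZu}),
and combinations of a Dickey--Fuller term and a mixed normal term occur in Hansen
\cite{Han}. The Riccati equation of Lemma \ref{Riccati} is a version of the
Cameron--Martin formula; see Kleptsyna and Le Breton \cite{KleBre}. Studying the tails
of the MLE by exponential tilting of a quadratic functional is the method of
Florens-Landais and Pham \cite{FloPha} and of Bercu and Rouault \cite{BerRou}; for
general ratios of quadratic forms see Butler and Paolella \cite{ButPao}.

In Section \ref{perturbed} the factor $x$ in the drift is replaced by $x+r(x)$. By
\cite[Theorem 4.3]{BP1}, the limit in \eqref{BP} survives if $\alpha c_0\geq0$, $r$ is
Lipschitz and $r(x)=O(1+|x|^\gamma)$ for some $\gamma<1$. Theorem \ref{pert} contains
this result, and shows that for $\alpha c_0>0$ the critical order of $r$ is
$|x|/\ln|x|$.

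\section{The linear time inhomogeneous SDE}\label{linear}

As in \cite{BP1}, we assume throughout that $b:[0,T)\to\RR$ and
$\sigma:[0,T)\to(0,\infty)$ are continuous, and that $b$ has no zero in $[t_0,T)$ for
some $t_0\in(0,T)$. The true value $\alpha$ is fixed and is omitted from the notation.
The solution of \eqref{SDE} is $X_t=\ee^{\alpha A(t)}M_t$, where
$M_t:=\int_0^t\sqrt{V'(s)}\,\dd B_s$. The score, the observed information and the Fisher
information are
\begin{equation}\label{SJI}
 S_t=\int_0^t\frac{b(s)M_s}{\sqrt{V'(s)}}\,\dd B_s,\qquad
 J_t=\int_0^t\frac{b(s)^2M_s^2}{V'(s)}\,\dd s,\qquad
 I(t)=\int_0^t\frac{b(s)^2V(s)}{V'(s)}\,\dd s .
\end{equation}
For $t\geq t_0$ we have $J_t>0$ and $\halpha_t-\alpha=S_t/J_t$ almost surely, see
\cite[Section 2]{BP1}. By the Karhunen--Lo\`eve expansion, $J_t=\sum_j\gamma_j\xi_j^2$
with independent standard normal $\xi_j$, where $\gamma_j\geq0$ and
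$\sum_j\gamma_j=I(t)$. Hence
\begin{equation}\label{small}
 \EE\,\ee^{-\kappa J_t/2}=\prod_j(1+\kappa\gamma_j)^{-1/2}\leq(1+\kappa I(t))^{-1/2},
 \qquad\kappa\geq0 .
\end{equation}
Together with $\EE S_t^2=\EE J_t=I(t)$, this shows that $S_t/\sqrt{I(t)}$, $J_t/I(t)$
and $I(t)/J_t$, $t\in[t_0,T)$, are tight families.

We suppose that
\begin{equation}\label{Iinf}
 \lim_{t\uparrow T}I(t)=\infty ,
\end{equation}
which is equivalent to the consistency of the MLE (Remark \ref{cons}). Let $\tau$ be
the inverse of the strictly increasing function $I|_{[t_0,T)}$, and let
$v:=V\circ\tau$. For $\nu\in(0,\infty)$ and $\theta\in[-1,1]$ define
\[
 \zeta_{\nu,\theta}:=\sqrt\nu\;
 \frac{\int_0^1u^{\frac1{2\nu}-1}W_u\,\dd\big(\theta W_u+\sqrt{1-\theta^2}\,\tW_u\big)}
      {\int_0^1u^{\frac1\nu-2}W_u^2\,\dd u},
\]
where $W$ and $\tW$ are independent standard Wiener processes.

\begin{Thm}\label{main}
Under \eqref{Iinf}, the following statements are equivalent.
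\begin{itemize}
\item[\rm(i)] $R_t=\sqrt{I(t)}\,(\halpha_t-\alpha)$ converges in distribution as
 $t\uparrow T$.
\item[\rm(ii)] There is $\nu\in[0,\infty]$ such that, with $y^\infty:=\infty$,
 \begin{equation}\label{C1}
  \lim_{x\to\infty}\frac{v(xy)}{v(x)}=y^\nu\qquad\text{for all }y>1,
 \end{equation}
 and, if $0<\nu<\infty$, there is $\theta\in[-1,1]$ such that
 \begin{equation}\label{C2}
  \lim_{t\uparrow T}\frac{A(t)}{\sqrt{I(t)}}=2\theta\sqrt\nu .
 \end{equation}
\end{itemize}
The limit is the standard Cauchy law if $\nu=0$, the law of $\zeta_{\nu,\theta}$ if
$0<\nu<\infty$, and the standard normal law if $\nu=\infty$. These laws are pairwise
different. For any given $T$ and $\alpha$, each of them occurs for suitable $b$ and
$\sigma$.
\end{Thm}

Since the laws are different, we obtain exact forms of Theorems 2.5, 2.8 and 2.11 of
\cite{BP1}.

\begin{Cor}\label{three}
Under \eqref{Iinf},
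\[
 R_t\distr\pm\frac1{\sqrt2}\,\frac{\int_0^1W_u\,\dd W_u}{\int_0^1W_u^2\,\dd u}
\]
holds if and only if $v$ is regularly varying with index $1/2$ and
$A(t)/\sqrt{I(t)}\to\pm\sqrt2$. Further, $R_t$ has a standard Cauchy limit if and only
if $v$ is slowly varying, and a standard normal limit if and only if \eqref{C1} holds
with $\nu=\infty$.
\end{Cor}

We prepare the proof by a reduction, a rescaling and two lemmas.

The quantities in \eqref{SJI} depend on the model only through the pair $(b,V)$. Keep
$V$ fixed. Replacing $b$ by $-b$ changes the signs of $R_t$ and $\theta$, and
$-\zeta_{\nu,\theta}\distre\zeta_{\nu,-\theta}$. Altering $b$ on $[0,t_0)$ adds to
$S_t$, $J_t$, $I(t)$ and $A(t)$, for $t\geq t_0$, terms that do not depend on $t$. By
tightness this changes $R_t$ by a term tending to $0$ in probability. It does not affect
\eqref{C2}, nor \eqref{C1}, because $v$ is monotone. So in proving the equivalence and
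identifying the limit we may assume that
\begin{equation}\label{wlog}
 \alpha=0,\qquad \sigma^2=V',\qquad b>0\ \text{ on }[0,T).
\end{equation}
Then $\tau=I^{-1}$ and $v$ are defined on $[0,\infty)$, and $v(0)=0$.

For $x,y>0$ put
\[
 p_x(y):=\frac{\partial}{\partial y}\ln v(xy),\qquad
 q_x(y):=\frac1{\sqrt x}\,\frac{\partial}{\partial y}A(\tau(xy)).
\]
The identity $b^2=I'V'/V$ says that $q_x=\sqrt{p_x}$. Summing over the intervals
$[4^{-j-1}x,4^{-j}x]$, $j\geq0$, shows that for $c\geq0$,
\begin{equation}\label{dyadic}
 \lim_{x\to\infty}\int_{1/4}^1q_x(u)\,\dd u=c
 \quad\Longrightarrow\quad \lim_{t\uparrow T}\frac{A(t)}{\sqrt{I(t)}}=2c .
\end{equation}
Let $U^x_y:=M_{\tau(xy)}/\sqrt{v(xy)}$ and
$N^x_y:=x^{-1/2}\int_0^{\tau(xy)}\sqrt{I'(s)}\,\dd B_s$. The pair $(U^x,N^x)$ is a
centered Gaussian process, $N^x$ is a standard Wiener process, and
\begin{equation}\label{cov}
 \EE\,U^x_yU^x_{y'}=\sqrt{\frac{v(x(y\wedge y'))}{v(x(y\vee y'))}},\qquad
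 \EE\,U^x_yN^x_{y'}=\int_0^{y\wedge y'}\sqrt{\frac{v(xu)}{v(xy)}}\;q_x(u)\,\dd u .
\end{equation}
Moreover,
\[
 S^x_y:=\frac{S_{\tau(xy)}}{\sqrt x}=\int_0^yU^x_u\,\dd N^x_u,\qquad
 J^x_y:=\frac{J_{\tau(xy)}}{x}=\int_0^y(U^x_u)^2\,\dd u,\qquad
 R_{\tau(xy)}=\sqrt y\,\frac{S^x_y}{J^x_y}.
\]
The first formula in \eqref{cov} gives
\begin{equation}\label{var}
 \Var J^x_1=4\int_0^1\!\int_0^y\frac{v(xu)}{v(xy)}\,\dd u\,\dd y
 =\frac4{x^2}\int_0^x\mu(u)\,\dd u,\qquad
 \mu(x):=\frac1{v(x)}\int_0^xv(u)\,\dd u .
\end{equation}

\begin{Lem}\label{Riccati}
Assume \eqref{Iinf} and \eqref{wlog}. For $x>0$, $\lambda\in\RR$ and $\kappa\geq0$
there is a continuously differentiable function $w=w_{x,\lambda,\kappa}$ on
$(0,\infty)$ such that
\begin{gather}
 -\ln\EE\exp\Big\{\lambda S^x_y-\frac{\lambda^2+\kappa}2J^x_y\Big\}
   =\frac12\int_0^yw(u)\,\dd u,\qquad y>0,\label{Laplace}\\
 w'=(\kappa-w)p_x+2\lambda q_xw-w^2,\qquad 0\leq w\leq\kappa+\lambda^2 .\label{ode}
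\end{gather}
For each $y>0$, the value $w_{x,\lambda,\kappa}(y)$ is nondecreasing in $\lambda$ and
in $\kappa$.
\end{Lem}

\noindent{\bf Proof.}
Replacing $b$ by $b/\sqrt x$, we may take $x=1$. Let $X^{(\lambda)}$ solve \eqref{SDE}
with $\lambda$ in place of $\alpha$, and let
\[
 m_j(t):=\EE\Big[(X^{(\lambda)}_t)^j
 \exp\Big\{-\frac\kappa2\int_0^t\frac{b(s)^2}{\sigma(s)^2}(X^{(\lambda)}_s)^2\,\dd s\Big\}\Big].
\]
The likelihood ratio of the parameter value $\lambda$ against $0$ is
$\exp\{\lambda S_t-\lambda^2J_t/2\}$, see \cite[Theorem 7.20]{LipShi}. So the
expectation in \eqref{Laplace} equals $m_0(\tau(y))$. By It\^o's formula,
\[
 m_0'=-\frac{\kappa b^2}{2\sigma^2}m_2,\qquad
 m_2'=\sigma^2m_0+2\lambda bm_2-\frac{\kappa b^2}{2\sigma^2}m_4 .
\]
A centered Gaussian measure weighted by the exponential of a nonpositive quadratic form
is, after normalization, again centered Gaussian. Hence $m_0m_4=3m_2^2$, and
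$g:=\kappa m_2/m_0\geq0$ satisfies
\[
 g'=\kappa\sigma^2+2\lambda bg-\frac{b^2}{\sigma^2}g^2,\qquad g(0)=0,\qquad
 -(\ln m_0)'=\frac{g}{2V}\,I' .
\]
In particular $g'\leq(\kappa+\lambda^2)\sigma^2$, so $g\leq(\kappa+\lambda^2)V$. As
$bg\geq0$, the comparison theorem for ordinary differential equations shows that $g$ is
nondecreasing in $\lambda$ and in $\kappa$. Take $w:=(g/V)\circ\tau$.
\proofend

The second lemma is an estimate of Bahadur--Rao type with uniform constants.

\begin{Lem}\label{Chernoff}
Let $Q=m+\sum_jc_j(\xi_j^2-1)$, where the $\xi_j$ are independent standard normal,
$\sum_jc_j^2<\infty$, $m<0$ and $\EE\,\ee^{2Q}=1$. Then
$\Lambda(\ell):=-\ln\EE\,\ee^{\ell Q}$, $\ell\in[0,2]$, attains its maximum $H>0$ at a
unique point $\ell^*\in(0,2)$, and the following hold.
\begin{itemize}
\item[\rm(a)] $H\leq-\ln\PP(Q>0)\leq H+\ln(1+H)+C$, with an absolute constant $C$.
\item[\rm(b)] If $H\geq1$, $0<\ell_0<\ell^*\leq1$ and $\Lambda(\ell_0)\leq H/2$, then
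 $\big|\ln\PP(Q>0)+H+\frac12\ln H\big|$ is bounded by a constant depending only on
 $\ell_0$.
\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
The variable $Q$ is not constant, so $\Lambda$ is strictly concave, and
$\Lambda(0)=\Lambda(2)=0$. This gives the first assertion. Under
$\dd\PP^*:=\ee^{\ell^*Q+H}\dd\PP$ the $\xi_j$ are independent centered normal variables
with variances $1+d_j:=(1-2\ell^*c_j)^{-1}>0$, and $\EE^*Q=-\Lambda'(\ell^*)=0$. Thus
\[
 Z:=\ell^*Q=\frac12\sum_jd_j(\eta_j^2-1),
\]
where the $\eta_j$ are independent standard normal under $\PP^*$. The variance of $Z$
under $\PP^*$ is $\Sigma^2:=\frac12\sum_jd_j^2$. We have
\begin{gather}
 \PP(Q>0)=\ee^{-H}\,\EE^*(\ee^{-Z};\,Z>0),\label{tilt}\\
 H-\Lambda((1-u)\ell^*)=\ln\EE^*\ee^{-uZ}=\frac12\sum_j\big(ud_j-\ln(1+ud_j)\big),
 \qquad u\in[0,1].\label{entropy}
\end{gather}
Since $d-\ln(1+d)\geq\frac14\min(d^2,|d|)$ for $d>-1$, the case $u=1$ gives
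$\sum_j\min(d_j^2,|d_j|)\leq8H$. Hence $\Sigma^2\leq4H+32H^2$.

The variable $Z_0:=Z/\Sigma$ has mean $0$, variance $1$ and fourth moment at most $15$
under $\PP^*$. By H\"older's inequality,
$\EE^*Z_0^+=\frac12\EE^*|Z_0|\geq1/(2\sqrt{15})>1/8$. On the other hand,
\[
 \EE^*Z_0^+\leq\tfrac1{16}+32\,\PP^*\big(\tfrac1{16}<Z_0\leq32\big)+\tfrac1{32}.
\]
So $\PP^*(1/16<Z_0\leq32)\geq2^{-10}$, and the same holds for $-Z_0$. Gamma laws are
self-decomposable, and this property is preserved by affine maps, convolutions and weak
limits. Every self-decomposable law on $\RR$ is unimodal (Yamazato \cite{Yam}).
Therefore the density of $Z_0$ is unimodal, and so it is at least $2^{-15}$ on
$(-1/16,1/16)$. Consequently, with an absolute constant $c>0$,
\begin{equation}\label{lower}
 \frac{c}{1+\Sigma}\leq\EE^*(\ee^{-Z};\,Z>0)\leq1 .
\end{equation}
Now (a) follows from \eqref{tilt}.

For (b), note that $\EE\,\ee^{2Q}<\infty$ forces $c_j<1/4$. As $\ell^*\leq1$, we get
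$|d_j|<1$ for all $j$, and so $\Sigma^2\leq4H$. Taking
$u=1-\ell_0/\ell^*\leq1-\ell_0$ in \eqref{entropy} gives $H/2\leq C(\ell_0)\Sigma^2$.
Thus $\Sigma$ is comparable to $\sqrt H$. Since
$\sum_j|d_j|^3/\Sigma^3\leq2/\Sigma$, the Berry--Esseen theorem yields
$\PP^*(n<Z\leq n+1)\leq C/\Sigma$ for all $n\geq0$. Hence
$\EE^*(\ee^{-Z};Z>0)\leq2C/\Sigma$. Together with \eqref{tilt} and \eqref{lower}, this
proves (b).
\proofend

\noindent{\bf Proof of Theorem \ref{main}: (ii) implies (i).}
Assume \eqref{wlog}. If $\nu=\infty$, then $\Var J^x_1\to0$ by \eqref{var} and dominated
convergence. So $J_t/I(t)\to1$ in probability, and the martingale central limit theorem
gives the standard normal limit.

Let $\nu<\infty$. By monotonicity, $v(xy)/v(x)\to y^\nu$ locally uniformly in $y>0$. If
$\nu>0$, then by \eqref{C2} the measures $q_x(u)\,\dd u$ converge weakly to
$\theta\sqrt{\nu/u}\,\dd u$ on compact subintervals of $(0,\infty)$. In this case put
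\[
 U_y:=y^{-\nu/2}W_{y^\nu},\qquad
 N_y:=\nu^{-1/2}\int_0^{y^\nu}u^{\frac1{2\nu}-\frac12}\,
      \dd\big(\theta W_u+\sqrt{1-\theta^2}\,\tW_u\big).
\]
If $\nu=0$, then $\int_\vare^1q_x\leq(\int_\vare^1p_x)^{1/2}\to0$ for every
$\vare\in(0,1)$. In this case let $N$ be a standard Wiener process, and let $U_y:=\eta$
for all $y$, where $\eta$ is standard normal and independent of $N$.

Fix $0<y_0<\dots<y_n=1$. In both cases \eqref{cov} shows that the covariance matrix of
the Gaussian vector $(U^x_{y_i},\,N^x_{y_{i+1}}-N^x_{y_i})_{0\leq i<n}$ converges to that
of $(U_{y_i},\,N_{y_{i+1}}-N_{y_i})_{0\leq i<n}$. So the vectors converge in distribution.
Let $\bar U^x$ be equal to $0$ on $(0,y_0)$ and to $U^x_{y_i}$ on $[y_i,y_{i+1})$. Then
\[
 \limsup_{x\to\infty}\,\EE\int_0^1(U^x_u-\bar U^x_u)^2\,\dd u
 \leq y_0+2\max_i\big(1-(y_i/y_{i+1})^{\nu/2}\big),
\]
and the same bound holds for $U$. The bound can be made arbitrarily small. Replacing
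$U^x$ by $\bar U^x$ therefore changes $S^x_1$ little in $L_2$ and $J^x_1$ little in
$L_1$. It follows that
\begin{equation}\label{joint}
 \Big(\frac{S_t}{\sqrt{I(t)}},\,\frac{J_t}{I(t)}\Big)
 \distr\Big(\int_0^1U_u\,\dd N_u,\ \int_0^1U_u^2\,\dd u\Big)\qquad\text{as }t\uparrow T.
\end{equation}
The second coordinate of the limit is positive almost surely. The ratio of the two
coordinates is $\zeta_{\nu,\theta}$ if $\nu>0$, and the standard Cauchy variable
$N_1/\eta$ if $\nu=0$.
\proofend

\noindent{\bf Proof of Theorem \ref{main}: (i) implies (ii).}
Assume \eqref{wlog}, and let $R_t\distr R$. Let $D$ be the countable set of atoms of the
law of $R$, and put
\[
 \psi(z):=-\ln\PP(zR>z^2),\qquad z\ne0 .
\]
Thus $\psi$ describes the right tail of $R$ for $z>0$ and the left tail for $z<0$. On
each half-line it is nondecreasing in $|z|$.

For $x,y>0$ and $z\ne0$, the variable $Q:=zS^x_y-z^2J^x_y$ is the sum of $-z^2y$ and a
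double Wiener--It\^o integral. Also $\EE\,\ee^{2Q}=1$, by Lemma \ref{Riccati} with
$\kappa=0$. So Lemma \ref{Chernoff} applies to $Q$, and we write $\Lambda_x(y,z,\ell)$
and $H_x(y,z)$ for its $\Lambda(\ell)$ and $H$. By Lemma \ref{Riccati},
\begin{equation}\label{Lam}
 \Lambda_x(y,z,\ell)=\frac12\int_0^yw_{x,\lambda,\kappa}(u)\,\dd u,\qquad
 \lambda=\ell z,\quad\kappa=\ell(2-\ell)z^2 .
\end{equation}
Unless stated otherwise, $w$ denotes this integrand. Note that $0\leq w\leq4z^2$, so
$H_x(y,z)\leq2z^2y$. We have $\{Q>0\}=\{z\sqrt y\,R_{\tau(xy)}>z^2y\}$. Hence the
portmanteau theorem and Lemma \ref{Chernoff}(a) show that $\psi$ is finite and that
\begin{align}
 \limsup_{x\to\infty}H_x(y,z)&\leq\psi(z\sqrt y),\label{Hup}\\
 \liminf_{x\to\infty}H_x(y,z)&\geq\psi(z\sqrt y)-\ln\big(1+\psi(z\sqrt y)\big)-C
 \qquad\text{if }z\sqrt y\notin D.\label{Hlow}
\end{align}
In this proof, constants $C$ may change from line to line, but they never depend on $x$
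or $z$. If $0<\ell\leq1$, then $\lambda^2\leq\kappa$, so
$2|\lambda|q_xw\leq\kappa p_x/2+2w^2$. Therefore
\begin{equation}\label{ineq}
 w'\geq(\kappa/2-w)p_x-3w^2\qquad\text{if }0<\ell\leq1 .
\end{equation}
If \eqref{C1} holds with $\nu=\infty$ there is nothing to prove, so we assume that it
does not.

\medskip\noindent{\sl Step 1. The tails of $R$ are at least exponential.}
We claim that
\begin{equation}\label{linearbound}
 \psi(z)\leq C(1+|z|),\qquad z\ne0 .
\end{equation}
By our assumption there are $y>1$, $K<\infty$ and $x_n\to\infty$ with
$\int_1^yp_{x_n}\leq K$. Using $2\lambda q_xw\leq2\lambda^2p_x+w^2/2$ in \eqref{ode}, we
get $w'\leq8z^2p_x-w^2/2$ for all $\ell\in[0,2]$. For $x=x_n$ this gives
$\int_1^yw^2\leq(8+16K)z^2$, whence $\int_1^yw\leq C|z|$ and
$H_{x_n}(y,z)\leq H_{x_n}(1,z)+C|z|$. Since $\ln(1+u)\leq(1-y^{-1/4})u+C$ for $u\geq0$,
it follows from \eqref{Hup} and \eqref{Hlow} that
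\[
 \psi(z\sqrt y)\leq y^{1/4}\psi(z)+C(1+|z|)\qquad\text{if }z\sqrt y\notin D .
\]
Iterate this along two progressions $\pm z_0y^{j/2}$, $j\geq0$, that avoid $D$. As
$y^{1/4}<y^{1/2}$, we obtain \eqref{linearbound} along them, and then everywhere by
monotonicity.

\medskip\noindent{\sl Step 2. The case $\liminf_{z\to-\infty}\psi(z)/|z|=0$.}
Take $\ell=1$ and $z\leq-4$. On the set $\{w<|z|\}$, \eqref{ineq} gives
$w'\geq z^2p_x/4-3|z|w$. Integrating the derivative of $w\wedge|z|$ over $[\vare,1]$ and
letting $\vare\downarrow0$, we obtain
\[
 \frac{z^2}4\int_0^1p_x\mathbf 1_{\{w<|z|\}}\leq|z|+3|z|\int_0^1w .
\]
The set $\{w\geq|z|\}\cap(0,1)$ has measure at most $|z|^{-1}\int_0^1w$. Hence
\[
 \int_0^1(p_x\wedge1)\leq\frac{4+26H_x(1,z)}{|z|}.
\]
By \eqref{Hup} and the hypothesis of this step, $p_x\to0$ in measure on $(0,1)$ as
$x\to\infty$. The same is then true of $q_x$.

Now fix arbitrary $\lambda\ne0$ and $\kappa>0$, and let
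$\delta:=w_{x,\lambda,\kappa}-w_{x,0,\kappa}$. By \eqref{ode},
$|\delta|'\leq-p_x|\delta|+Cq_x$ almost everywhere. Recall that $\delta$ is bounded and
$v(0)=0$. For every $K>0$ we have $q_x\leq p_x/K+(q_x\wedge K)$, and so
\[
 |\delta(y)|\leq C\int_0^y\frac{v(xu)}{v(xy)}\,q_x(u)\,\dd u
 \leq\frac CK+C\int_0^1(q_x\wedge K),\qquad y\in(0,1],
\]
with $C$ independent of $K$. Thus $\delta\to0$ uniformly on $(0,1]$, and by
\eqref{Laplace},
\[
 \EE\exp\Big\{\lambda S^x_1-\frac{\lambda^2+\kappa}2J^x_1\Big\}
 -\EE\exp\Big\{-\frac\kappa2J^x_1\Big\}\to0\qquad\text{as }x\to\infty .
\]
The first exponential is uniformly integrable, because its power of order
$1+\kappa/\lambda^2$ has mean one. Let $(S,J)$ be any limit in distribution of
$(S^x_1,J^x_1)$ along a sequence $x\to\infty$. Then $J>0$ by \eqref{small},
$S/J\distre R$, and
\[
 \EE\big[\ee^{\lambda S-\lambda^2J/2}\,\ee^{-\kappa J/2}\big]=\EE\,\ee^{-\kappa J/2},
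 \qquad\lambda\in\RR,\ \kappa>0 .
\]
By the uniqueness of Laplace transforms,
$\EE(\ee^{\lambda S}\,|\,J)=\ee^{\lambda^2J/2}$. So, given $J$, the variable $S$ is
centered normal with variance $J$, and
$\EE\,\ee^{\mathrm iuR}=\EE\,\ee^{-u^2/(2J)}$ for $u\in\RR$. This determines the law of
$J$. Hence $J^x_1$ converges in distribution. As it is bounded in $L_4$, its variance
converges too, say to $2c$.

By \eqref{var}, $x^{-2}\int_0^x\mu\to c/2$. Since $\mu'=1-\mu v'/v\leq1$, the function
$x-\mu(x)$ is nondecreasing. The monotone density theorem \cite[Theorem 1.7.2]{BGT},
applied to this function, gives $\mu(x)/x\to c$. In particular $c\in[0,1]$. For $y>1$ we
have $\mu(xy)\geq(y-1)x\,v(x)/v(xy)$, so $c=0$ would give \eqref{C1} with $\nu=\infty$.
Hence $c>0$. The logarithmic derivative of $\int_0^xv$ is $1/\mu(x)\sim1/(cx)$, so
$\int_0^xv$ is regularly varying with index $1/c$. Dividing by $\mu(x)$, we get
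\eqref{C1} with $\nu=1/c-1$.

Finally, $q_x$ is now bounded in $L_2([1/4,1])$ for large $x$, and it tends to $0$ in
measure. So $\int_{1/4}^1q_x\to0$, and \eqref{dyadic} gives \eqref{C2} with $\theta=0$.
This proves (ii) in the present case.

\medskip\noindent{\sl Step 3. A Lipschitz bound in the remaining case.}
Suppose now that $\psi(z)\geq c|z|$ for some $c>0$ and all negative $z$ of large
modulus. We show that for some $L<\infty$,
\begin{equation}\label{Lip}
 \limsup_{x\to\infty}\int_{y_1}^{y_2}p_x(u)\,\dd u\leq L\ln\frac{y_2}{y_1},
 \qquad0<y_1<y_2 .
\end{equation}

Let $z<0$ have large modulus, let $y\in[1,4]$ with $z\sqrt y\notin D$, and let $x$ be
large, depending on $y$ and $z$. By \eqref{Hup}, \eqref{Hlow} and \eqref{linearbound},
\[
 c|z|/2\leq H_x(y,z)\leq C|z| .
\]
We locate the maximizer $\ell^*$ of $\Lambda_x(y,z,\cdot)$ by the monotonicity in Lemma
\ref{Riccati}. On $[1,2]$ both $\lambda$ and $\kappa$ in \eqref{Lam} decrease with
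$\ell$, so $\ell^*\leq1$. If $0\leq\ell\leq\ell_0$ and $z':=\sqrt{2\ell_0}\,|z|$, then
$\lambda\leq z'$ and $\kappa\leq(z')^2$. Hence, for large $x$,
\[
 \Lambda_x(y,z,\ell)\leq\Lambda_x(y,z',1)\leq\psi(z'\sqrt y)+1
 \leq C\big(1+\sqrt{\ell_0}\,|z|\big),
\]
with $C$ independent of $\ell_0$ and $y$. Fix $\ell_0\in(0,1)$ so small that the last
expression is at most $c|z|/4$ for large $|z|$. Then $\ell_0<\ell^*\leq1$, and Lemma
\ref{Chernoff}(b) gives
\begin{equation}\label{sharp}
 \big|H_x(y,z)+\tfrac12\ln|z|-\psi(z\sqrt y)\big|\leq C ,
\end{equation}
again with $C$ independent of $y$.

Choose $z_0<0$ such that no number $z_0-n$, $n=0,1,\dots$, lies in $D$. By
\eqref{linearbound}, infinitely many of these numbers $z$ satisfy
$\psi(z-1)-\psi(z)\leq C$. For such a $z$ of large modulus put $h:=1/|z|$ and
$y:=(1+h)^2$, so that $z\sqrt y=z-1$. By \eqref{sharp}, $H_x(y,z)-H_x(1,z)\leq C$ for
large $x$. Let $w$ correspond to the maximizer $\ell^*$ of $\Lambda_x(1,z,\cdot)$. Then
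\[
 \int_1^yw\leq2\big(H_x(y,z)-H_x(1,z)\big)\leq C,\qquad\kappa\geq\ell_0/h^2 .
\]
By \eqref{ineq}, the function $\widetilde w(u):=w(u)\exp\{3\int_1^uw\}$ satisfies
$\widetilde w'\geq(\kappa/2-\widetilde w)p_x$ for $u\geq1$. Hence
$\widetilde w(u)\geq\frac\kappa2\big(1-v(x)/v(xu)\big)$. Integrating over $[1+h,y]$,
whose length is at least $h$, we find
\[
 \frac{\ell_0}{2h}\Big(1-\frac{v(x)}{v(x(1+h))}\Big)\leq\int_1^y\widetilde w
 =\frac13\Big(\exp\Big\{3\int_1^yw\Big\}-1\Big)\leq C .
\]
So there is $L<\infty$ such that
$\limsup_{x\to\infty}\ln\big(v(x(1+h))/v(x)\big)\leq Lh$ for arbitrarily small values of
$h>0$. Cover $[y_1,y_2]$ by $\lceil\ln(y_2/y_1)/\ln(1+h)\rceil$ intervals of the form
$[u,u(1+h)]$, and let $h\to0$ through these values. This gives \eqref{Lip}.

\medskip\noindent{\sl Step 4. The exponents of the two tails.}
Of the previous steps, only the conclusions \eqref{linearbound} and \eqref{Lip} are used
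here. By \eqref{Lip}, Helly's theorem and the Cauchy--Schwarz inequality, every sequence
tending to infinity has a subsequence $(x_n)$ such that
\[
 \int_1^yp_{x_n}\to\int_1^yp,\qquad\int_1^yq_{x_n}\to\int_1^yq
\]
locally uniformly in $y>0$, where $p$ and $q$ are measurable, $0\leq p(u)\leq L/u$ and
$0\leq q\leq\sqrt p$. For $\ell\in[0,2]$ define
\[
 f_\pm(u,\ell):=\sqrt{\ell^2q(u)^2+\ell(2-\ell)p(u)}\pm\ell q(u),\qquad
 F_\pm(y,\ell):=\frac12\int_0^yf_\pm(u,\ell)\,\dd u .
\]
These functions are concave in $\ell$, and $0\leq f_\pm\leq4\sqrt p$. We claim that the
limits $c_\pm:=\lim_{z\to\pm\infty}\psi(z)/|z|$ exist and that
\begin{equation}\label{HJ}
 \max_{\ell\in[0,2]}F_\pm(y,\ell)=c_\pm\sqrt y\qquad\text{for all }y>0 .
\end{equation}

Fix $\ell\in(0,2)$ and $0<\vare<y$. Let $|z|\geq1$, and let $\pm$ be the sign of $z$. By
\eqref{ode}, the functions $w/|z|$ belonging to $x=x_n$, $n\geq1$, are uniformly bounded
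and equicontinuous on $[\vare/2,y]$. Let $f$ be any of their uniform limit points.
Passing to the limit in the integrated form of \eqref{ode}, we see that $f$ is a
nonnegative Lipschitz function with
\begin{equation}\label{fode}
 \frac{f'}{|z|}=\ell(2-\ell)p\pm2\ell qf-f^2-\frac{pf}{|z|}
 =-(f-f_\pm)(f+f_\mp)-\frac{pf}{|z|}\qquad\text{a.e.}
\end{equation}
Since $p$ and $q$ are bounded on $[\vare/2,y]$, there is $C_1$, independent of $z$, such
that $f'\leq-|z|f^2/4$ wherever $f\geq C_1$. Hence $f\leq\max(C_1,8/\vare)$ on
$[\vare,y]$.

For any continuously differentiable $g$ on $[\vare,y]$ we have
$\sign(f-g)(f-f_\pm)\geq|f-f_\pm|-2|g-f_\pm|$. Integrating $|f-g|'/|z|$ and using
\eqref{fode}, we get
\[
 \int_\vare^y|f-f_\pm|\,(f+f_\mp)\leq C\int_\vare^y|g-f_\pm|+\frac{C_g}{|z|},
\]
where $C$ does not depend on $g$, and neither constant depends on $z$ or $f$. From
$f_+f_-=\ell(2-\ell)p$ and $f_\pm\leq4\sqrt p$ we get $f_\mp\geq\ell(2-\ell)f_\pm/16$.
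So the integrand on the left is at least $\ell(2-\ell)(f-f_\pm)^2/16$. Since $g$ can be
chosen arbitrarily close to $f_\pm$ in $L_1$, it follows that $f\to f_\pm$ in
$L_2([\vare,y])$ as $z\to\pm\infty$, uniformly over the limit points $f$.

The interval $(0,\vare)$ contributes little. Indeed, by \eqref{Hup} and
\eqref{linearbound},
\[
 \limsup_{n\to\infty}\Lambda_{x_n}(\vare,z,\ell)\leq C(1+|z|\sqrt\vare),\qquad
 F_\pm(\vare,\ell)\leq4\sqrt{L\vare},
\]
with $C$ independent of $\vare$. Letting $\vare\downarrow0$, we conclude that
\[
 \lim_{z\to\pm\infty}\limsup_{n\to\infty}
 \Big|\frac{\Lambda_{x_n}(y,z,\ell)}{|z|}-F_\pm(y,\ell)\Big|=0,\qquad\ell\in(0,2).
\]
For every integer $m\geq1$, the maximum of a nonnegative concave function on $[0,2]$ is
at most $1+1/m$ times its maximum over the finite set $\{j/m:0<j<2m\}$. So the last
relation also holds with $H_{x_n}(y,z)$ and $\max_\ell F_\pm(y,\ell)$ in place of
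$\Lambda_{x_n}$ and $F_\pm$. By \eqref{Hup}, \eqref{Hlow}, \eqref{linearbound} and the
monotonicity of $\psi$, we get $\psi(z\sqrt y)/|z|\to\max_\ell F_\pm(y,\ell)$ as
$z\to\pm\infty$. This proves the claim.

\medskip\noindent{\sl Step 5. Solution of \eqref{HJ}.}
In the case of Step 3 we have $c_->0$, and $c_+\geq c_-$ because $f_+\geq f_-$. For
$\ell\in[0,2]$ and $\theta\in[-1,1]$ let
\[
 \phi(\ell,\theta):=\sqrt{\ell^2\theta^2+\ell(2-\ell)}+\ell\theta,\qquad
 \bar\ell(\theta):=\min\Big(2,\frac1{1-\theta}\Big).
\]
The function $\phi$ is nondecreasing in $\theta$. For $0<\ell<2$ it is positive and
strictly increasing in $\theta$. Differentiation shows that $\phi(\cdot,\theta)$ is
strictly increasing on $[0,\bar\ell(\theta)]$ and strictly decreasing on
$[\bar\ell(\theta),2]$, with maximum
\begin{equation}\label{Phi}
 \Phi(\theta):=\phi(\bar\ell(\theta),\theta)=
 \begin{cases}1/(1-\theta),&-1\leq\theta\leq1/2,\\ 4\theta,&1/2\leq\theta\leq1 .\end{cases}
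\end{equation}
Put $\vartheta:=q/\sqrt p\in[0,1]$, with $\vartheta:=0$ where $p=0$. Then
$f_\pm=\sqrt p\,\phi(\ell,\pm\vartheta)$.

Let $y$ be a Lebesgue point of both $p$ and $q$. It is then a Lebesgue point of
$f_\pm(\cdot,\ell)$ for every $\ell$. Let $\ell_\pm=\ell_\pm(y)$ maximize
$F_\pm(y,\cdot)$. By \eqref{HJ}, the function $u\mapsto F_\pm(u,\ell_\pm)-c_\pm\sqrt u$
is nonpositive and vanishes at $y$. So its derivative at $y$ is zero, that is,
\begin{equation}\label{local}
 \sqrt{y\,p(y)}\;\phi(\ell_\pm,\pm\vartheta(y))=c_\pm .
\end{equation}
In particular, for almost every $y$,
\begin{equation}\label{ratio}
 p(y)>0,\qquad\frac{c_+}{c_-}=\frac{\phi(\ell_+,\vartheta(y))}{\phi(\ell_-,-\vartheta(y))}.
\end{equation}
Let $\theta_1$ and $\theta_2$ be the essential infimum and supremum of $\vartheta$ on
$(0,\infty)$. The monotonicity of $\phi$ in $\ell$ on the two sides of $\bar\ell$ shows
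that
\[
 \bar\ell(\theta_1)\leq\ell_+\leq\bar\ell(\theta_2),\qquad
 \tfrac12\leq\bar\ell(-\theta_2)\leq\ell_-\leq\bar\ell(-\theta_1)\leq1 .
\]
For $\ell_\pm$ in these ranges,
\begin{align*}
 \phi(\ell_+,\theta_2)&\geq\phi(\bar\ell(\theta_1),\theta_2)\geq\Phi(\theta_1),&
 \phi(\ell_-,-\theta_2)&\leq\Phi(-\theta_2),\\
 \phi(\ell_+,\theta_1)&\leq\Phi(\theta_1),&
 \phi(\ell_-,-\theta_1)&\geq\phi(\bar\ell(-\theta_2),-\theta_1).
\end{align*}
Apply \eqref{ratio} first along points with $\vartheta(y)\to\theta_2$, and then along
points with $\vartheta(y)\to\theta_1$. As $\phi$ is uniformly continuous, we obtain
\[
 \frac{\Phi(\theta_1)}{\phi(\bar\ell(-\theta_2),-\theta_2)}\leq\frac{c_+}{c_-}
 \leq\frac{\Phi(\theta_1)}{\phi(\bar\ell(-\theta_2),-\theta_1)} .
\]
Since $\phi(\bar\ell(-\theta_2),\cdot)$ is strictly increasing, this forces
$\theta_1=\theta_2=:\theta$. Thus $\vartheta=\theta$ almost everywhere and
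$\ell_\pm=\bar\ell(\pm\theta)$. By \eqref{local}, there is $\nu\in(0,\infty)$ such that
\begin{equation}\label{power}
 p(y)=\frac\nu y,\quad q(y)=\theta\sqrt{\frac\nu y}\quad\text{a.e.},\qquad
 c_\pm=\sqrt\nu\,\Phi(\pm\theta).
\end{equation}
The function $\Phi(\theta)/\Phi(-\theta)$ is strictly increasing, so $c_+$ and $c_-$
determine $\theta$ and $\nu$. Hence $p$ and $q$ do not depend on the subsequence, and
the convergence at the beginning of Step 4 holds as $x\to\infty$. This gives \eqref{C1}
and $\int_{1/4}^1q_x\to\theta\sqrt\nu$. By \eqref{dyadic}, \eqref{C2} holds as well.
\proofend

\noindent{\bf Proof of Theorem \ref{main}: the last two assertions.}
Let first $T=\infty$, $\alpha=0$ and $\sigma\equiv1$, so that $V(t)=t$. The choices
$b(t)=\ee^t$ and $b(t)=1/(1+t)$ give $\nu=0$ and $\nu=\infty$, respectively. Given
$\nu\in(0,\infty)$ and $\theta\in[-1,1]$, take a continuous function $g$ without zeros
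such that $\int_n^{n+1}g^2\to1$ and $\int_n^{n+1}g\to\theta$, and let
$b(t):=(1+t)^{\frac1{2\nu}-1}g(t)$. Then $I(t)\sim\nu t^{1/\nu}$ and
$A(t)=(2\nu\theta+o(1))t^{1/(2\nu)}$, so \eqref{C1} and \eqref{C2} hold. For general $T$
and $\alpha$, compose these functions $A$ and $V$ with a diffeomorphism of $[0,T)$ onto
$[0,\infty)$, and put $b:=A'$ and $\sigma:=\ee^{\alpha A}\sqrt{V'}$.

Now consider a model satisfying \eqref{wlog} and (ii) with $0<\nu<\infty$. Step 1
applies to it, and \eqref{Lip} holds with $L=\nu$. So Step 4 applies, with $p$ and $q$
as in \eqref{power}, and it gives
\begin{equation}\label{tails}
 \lim_{z\to\infty}\frac1z\ln\PP(\pm\zeta_{\nu,\theta}>z)=-\sqrt\nu\,\Phi(\pm\theta).
\end{equation}
This covers $\theta\geq0$, and the case $\theta<0$ follows by symmetry. The two
exponents determine $(\nu,\theta)$. They are finite and nonzero, unlike those of the
normal and the Cauchy law.
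\proofend

We next compare Theorem \ref{main} with the conditions of \cite{BP1}, and give examples
which those conditions do not cover.

\begin{Rem}\label{compare}
Under \eqref{Iinf} and the hypothesis of \eqref{BP} we have $V\to\infty$, $A\sim c_0V$
and $I\sim c_0^2V^2/2$. So $(\nu,\theta)=(1/2,\sign(c_0))$. If $V$ is bounded, as in
\cite[Theorem 2.8]{BP1}, then $\nu=0$. The condition of \cite[Theorem 2.11]{BP1} is
$bV/(V'\sqrt I)\to0$. It means that $xv'(x)/v(x)\to\infty$, which implies $\nu=\infty$.

In the following examples $T=\infty$, $\alpha=0$ and $\sigma\equiv1$.
\begin{itemize}
\item For every positive slowly varying $b$, such as $\ln(\ee+t)$ or $1/\ln(\ee+t)$, the
 limit is the Dickey--Fuller law of $\zeta_{1/2,1}$.
\item For $b(t)=\ee^t$ the limit is Cauchy, although $V$ is unbounded.
\item For $b(t)=(1+t)^\beta$, $\beta>-1$, the limit is $\zeta_{1/(2\beta+2),1}$.
\item For $b(t)=2+\sin t$ the limit is $\zeta_{1/2,\,2\sqrt2/3}$. Thus the second Wiener
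 process is produced by oscillation of the coefficients.
\item For $b(t)=2+\sin\ln(1+t)$ there is no limit. Indeed, $I(t)/t^2$ is asymptotic to a
 positive nonconstant periodic function of $\ln t$, so \eqref{C1} fails for every $\nu$.
\end{itemize}
\end{Rem}

\begin{Rem}\label{cons}
A standard argument shows that \eqref{Iinf} excludes only inconsistent cases. If it
holds, then $J_t\to\infty$ almost surely by \eqref{small}, and the MLE is strongly
consistent by \cite[Theorem 3.4]{BP1}. If it fails, then $J_t$ has a finite limit, and
the $L_2$-bounded martingale $S_t$ has a limit with positive variance. So $S_t/J_t$ does
not tend to $0$ in probability.
\end{Rem}

\section{A perturbed drift}\label{perturbed}

We no longer assume \eqref{wlog}. Let $r:\RR\to\RR$ be locally Lipschitz with
$r(x)=o(|x|)$ as $|x|\to\infty$, and let $a(x):=x+r(x)$. The SDE
\[
 \dd Y_t=\alpha b(t)a(Y_t)\,\dd t+\sigma(t)\,\dd B_t,\qquad t\in[0,T),\qquad Y_0=0,
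\]
has a unique strong solution, and all its moments are locally bounded in $t$. Put
\[
 S^Y_t:=\int_0^t\frac{b(s)a(Y_s)}{\sigma(s)}\,\dd B_s,\qquad
 J^Y_t:=\int_0^t\frac{b(s)^2a(Y_s)^2}{\sigma(s)^2}\,\dd s,\qquad I_Y(t):=\EE J^Y_t .
\]
Then $I_Y$ is the Fisher information. On $\{J^Y_t>0\}$ the MLE $\halpha^Y_t$ exists and
$\halpha^Y_t-\alpha=S^Y_t/J^Y_t$, see \cite[Section 4]{BP1}; elsewhere we define it
arbitrarily. The symbols $A$, $V$, $I$ and $v$ still refer to the linear equation.

\begin{Thm}\label{pert}
Suppose that \eqref{Iinf}, \eqref{C1} and \eqref{C2} hold with $\nu\in(0,\infty)$ and
$\theta\in[-1,1]$. Suppose also that either $\alpha=0$, in which case we put $k:=0$, or
$\alpha\theta>0$ and
\begin{equation}\label{logcond}
 \lim_{|x|\to\infty}\frac{r(x)\ln|x|}{x}=k\in(-\infty,\nu).
\end{equation}
Then $\PP(J^Y_t>0)\to1$ and
\[
 \sqrt{I_Y(t)}\,(\halpha^Y_t-\alpha)\distr\zeta_{\nu-k,\,\theta}
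 \qquad\text{as }t\uparrow T.
\]
\end{Thm}

\noindent{\bf Proof.}
Write $\|\cdot\|_j$ for the norm of $L_j(\PP)$. For a positive continuous function $G$,
to be chosen below, let
\[
 \tM_t:=\int_0^t\frac{\sigma(s)}{G(s)}\,\dd B_s,\qquad\tV(t):=\EE\tM_t^2,\qquad
 \tX_t:=G(t)\tM_t .
\]
Let $\widetilde S$, $\widetilde J$, $\tI$ be the quantities \eqref{SJI} for the pair
$(b,\tV)$. Since $\tX/\sigma=\tM/(\tV')^{1/2}$, they arise from $S^Y$, $J^Y$, $I_Y$ on
replacing $a(Y)$ by $\tX$. It suffices to choose $G$ so that $(b,\tV)$ satisfies
\eqref{Iinf}, \eqref{C1} and \eqref{C2} with the parameters $(\nu-k,\theta)$, and
\begin{equation}\label{goal}
 \|\tX_t\|_2\to\infty,\qquad\|Y_t-\tX_t\|_2=o(\|\tX_t\|_2)\qquad\text{as }t\uparrow T.
\end{equation}
Indeed, $|r(x)|\leq\vare|x|+C_\vare$ for every $\vare>0$, so \eqref{goal} implies
$\|a(Y_t)-\tX_t\|_2=o(\|\tX_t\|_2)$. As $\tI(t)\to\infty$, we get
\[
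 \EE\int_0^t\frac{b(s)^2}{\sigma(s)^2}\big(a(Y_s)-\tX_s\big)^2\,\dd s=o(\tI(t)).
\]
By the It\^o isometry and the Cauchy--Schwarz inequality,
$\|S^Y_t-\widetilde S_t\|_2=o(\tI(t)^{1/2})$ and
$\|J^Y_t-\widetilde J_t\|_1=o(\tI(t))$. In particular $I_Y\sim\tI$. Both assertions then
follow from Theorem \ref{main} for the pair $(b,\tV)$ and from the tightness noted after
\eqref{small}.

If $\alpha=0$, take $G\equiv1$. Then $\tX=Y$ and $\tV=V$, and $V\to\infty$ because
$\nu>0$. This settles the first case.

Let $\alpha\theta>0$. Replacing $(\alpha,b)$ by $(-\alpha,-b)$ leaves $Y$ unchanged and
changes the signs of $\theta$ and of the estimation error. So we may assume that
$\alpha>0$ and $\theta>0$. Then $A\sim2\theta\sqrt{\nu I}\to\infty$, $b>0$ on $[t_0,T)$,
and $V$ is a regularly varying function of $A$ with index $2\nu$. Choose $t_1\geq t_0$
with $A(t_1)\geq1$, and put
\[
 G(t):=\ee^{\alpha A(t)}A(t\vee t_1)^k .
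\]
For $t\geq t_1$ we have $\tV'=A^{-2k}V'$. Since $k<\nu$, integration by parts and
Karamata's theorem \cite[Theorem 1.5.11]{BGT} give
\[
 \tV\sim\frac\nu{\nu-k}A^{-2k}V,\qquad\text{and so}\qquad
 \tI'=\frac{b^2\tV}{\tV'}\sim\frac\nu{\nu-k}I',\qquad\tI\sim\frac\nu{\nu-k}I .
\]
Thus $\tV$ is a regularly varying function of $A$ with index $2(\nu-k)$, and of $\tI$
with index $\nu-k$. Also $A/\tI^{1/2}\to2\theta\sqrt{\nu-k}$ and $\|\tX_t\|_2\to\infty$.
It remains to prove the second relation in \eqref{goal}.

For $t\geq t_1$ the process $Z_t:=Y_t/G(t)$ satisfies
\begin{equation}\label{Z}
 \dd Z_t=\dd\tM_t+\rho_t(Z_t)\frac{\dd A(t)}{A(t)},\qquad
 \rho_t(z):=\alpha A(t)\frac{r(G(t)z)}{G(t)}-kz .
\end{equation}
Let $K(t):=\exp\sqrt{A(t)}$. We claim that for $t$ near $T$ and all $z\in\RR$,
\begin{equation}\label{rho}
 |\rho_t(z)|\leq\delta(t)(1+|z|)+C|z|\mathbf 1_{\{|z|>K(t)\}},\qquad
 \text{where }\lim_{t\uparrow T}\delta(t)=0 .
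\end{equation}
For $|z|\leq1/K(t)$, the bound $|r(x)|\leq C(1+|x|)$ gives
$|\rho_t(z)|\leq CA(t)\big(1/G(t)+1/K(t)\big)\to0$. For $|z|>1/K(t)$, \eqref{logcond}
gives, uniformly in $z$,
\[
 \rho_t(z)=z\Big(\frac{\alpha A(t)}{\ln|G(t)z|}\,(k+o(1))-k\Big).
\]
Since $\ln G\sim\alpha A$, the fraction is bounded on this range, and it tends to $1$
uniformly for $1/K(t)<|z|\leq K(t)$. This proves \eqref{rho}.

In particular $|\rho_t(z)|\leq C(1+|z|)$ for $t$ near $T$. By \eqref{Z} and the
inequalities of Minkowski and Gr\"onwall, $\|Z_t\|_4$ grows at most like a power of
$A(t)$. Therefore
\[
 \big\|Z_t\mathbf 1_{\{|Z_t|>K(t)\}}\big\|_2\leq\|Z_t\|_4^2/K(t)\to0 ,
\]
and \eqref{rho} yields $\|\rho_t(Z_t)\|_2=o(1+\|Z_t\|_2)$. Let
$\Delta(t):=\|Z_t-\tM_t\|_2$ and $0<\vare<\nu-k$. As $\tV\to\infty$, there is
$t_\vare\in[t_1,T)$ such that
\[
 \Delta(t)\leq\Delta(t_\vare)+\vare\int_{t_\vare}^t\big(\Delta+\tV^{1/2}\big)\frac{\dd A}A,
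 \qquad t\in[t_\vare,T).
\]
By Gr\"onwall's inequality and Karamata's theorem,
\[
 \Delta(t)\leq\Delta(t_\vare)A(t)^\vare
  +\vare A(t)^\vare\int_{t_\vare}^t\tV^{1/2}A^{-1-\vare}\,\dd A
 =\Big(\frac\vare{\nu-k-\vare}+o(1)\Big)\tV(t)^{1/2}.
\]
Since $\vare$ is arbitrary, $\Delta=o(\tV^{1/2})$. Multiplying by $G$ gives the second
relation in \eqref{goal}.
\proofend

\begin{Rem}
Assume \eqref{Iinf} and the hypothesis of \eqref{BP}, so that
$(\nu,\theta)=(1/2,\sign(c_0))$. If $\alpha=0$, the Dickey--Fuller limit holds whenever
$r(x)=o(|x|)$. If $\alpha c_0>0$, it holds whenever $r(x)=o(|x|/\ln|x|)$. These two
statements contain \cite[Theorem 4.3]{BP1}. In the second one, $o$ cannot be replaced by
$O$. Indeed, the Lipschitz function $r(x)=kx/\ln(\ee+|x|)$, with $0\ne k<1/2$, leads to
$\zeta_{1/2-k,\,\sign(c_0)}$, whose law is different by Theorem \ref{main}. As in
\cite{BP1}, the case $\alpha c_0<0$ is not covered. There $X_t\to0$ in $L_2$, so one
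should expect the behavior of $r$ near the origin to matter.
\end{Rem}

\end{document}
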